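# Subquadratic Approximation of Earth Mover's Distance Under Translation in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A,B\subset\mathbb R^d$ with $|A|=m\le|B|=n$. Their Earth Mover's Distance under translation, $\operatorname{EMDuT}(A,B)$, is the least total length of an injective matching from a translate of $A$ into $B$. Published approximation algorithms for this asymmetric problem solve a matching instance at each of $\Omega(n)$ translations, and so need $\Omega(mn)$ time. For every fixed dimension $d$, fixed $\varepsilon>0$ and $\ell_p$ norm, and for polynomially bounded integer coordinates, we give a randomized $(1+\varepsilon)$-approximation in time $\tilde{\mathcal O}(nm^{1-\delta})$, where $\delta=\delta(d,\varepsilon)>0$. In the same time we can estimate the distance at any $n$ prescribed translations with such coordinates. The proof rests on a structure theorem: a Chamfer-type relaxation, in which small groups of points choose their partners independently, is nearly exact once $B$ carries slowly varying prices.

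## 1 Introduction

Give each $b\in B$ a capacity $\kappa(b)\in\{1,\dots,m\}$, with total capacity at least $m$. An *assignment* is a map $\pi:A\to B$ that uses each $b$ at most $\kappa(b)$ times. Define
$$E(t)=\min_\pi\sum_{a\in A}\|a+t-\pi(a)\|,\qquad \mathrm{OPT}=\min_{t\in\mathbb R^d}E(t).$$
For $\kappa\equiv1$, $\mathrm{OPT}$ is $\operatorname{EMDuT}(A,B)$. For $\kappa\equiv m$, it is the Chamfer distance under translation $\operatorname{CDuT}(A,B)$ of Halevi, Zhang and Zhang [12].

Those authors treat Chamfer distance as a cheaper substitute for Earth Mover's Distance. They also show that the two decision problems agree when the points of each set are separated by more than the entire cost threshold. We ask how far such local matching can replace global matching without any separation.

The obstacle appears already on the line. If $A=\{1,\dots,m\}$ and $B=A+0.7$, the optimal injective matching costs $0.7m$. Adding the single point $0.7$ to $B$ lowers the cost to $0.3m$, although almost every local view is unchanged. In higher dimensions, such chains of displaced points can also bend, branch and compete. We show that, at a suitable scale, their effect on a small group of points is captured by one vector: the gradient of a price function.

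### 1.1 Our Results

Fix $d$, $\varepsilon$ and an $\ell_p$ norm, $1\le p\le\infty$. Coordinates are integers of absolute value at most $\Delta$. The notation $\tilde{\mathcal O}$ hides constants depending on $d,\varepsilon$ and polylogarithmic factors in $\Delta$ and the input size. There is a $\delta=2^{-\mathcal O_d(\varepsilon^{-d-8})}>0$ for which the following hold, for arbitrary capacities.

(a) We compute a $(1+\varepsilon)$-approximate translation and a $(1\pm\varepsilon)$-estimate of $\mathrm{OPT}$, with high probability, in time $\tilde{\mathcal O}((m+n)m^{1-\delta})$ (Theorem 3.8).

(b) Given any set $T$ of integer translations, we compute $(1\pm\varepsilon)$-estimates of all the values $E(t)$, $t\in T$, with high probability, in total time $\tilde{\mathcal O}((m+n+|T|)m^{1-\delta})$ (Theorem 3.7).

Both follow from the structure theorem for the grouped Chamfer relaxation (Theorem 3.4).

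## 2 Related Work

Cohen and Guibas [8] introduced $\operatorname{EMDuT}$. For the asymmetric problem in the plane, Cabello et al. [4] gave a $(1+\varepsilon)$-approximation in time $\tilde{\mathcal O}(n^3m)$. Agarwal et al. [1] reduced this to $\tilde{\mathcal O}(mn)$ plus $\tilde{\mathcal O}(n)$ stationary matching computations. This is quadratic for $m=\Theta(n)$ even with a linear-time matching routine.

Bringmann et al. [3] proved that, under the Orthogonal Vectors Hypothesis, exact computation needs $n^{2-o(1)}$ time on the line, even with coordinates $\mathcal O(n^4)$. They asked whether a constant-factor approximation on the line is possible in strongly subquadratic time. For polynomially bounded integer coordinates, (a) achieves factor $1+\varepsilon$ in every fixed dimension. Our main interest is $\kappa\equiv1$ and $d\ge2$. On these inputs, (a) also improves the $\mathcal O(mn^2\varepsilon^{-(d+1)})$ bound of [12] for $\operatorname{CDuT}$.

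We borrow several ideas:

- Sampled point-to-point translations, refined by a grid, appear in [1, 4, 12].
- Testing all translations by hashing and FFT is due to Cardoze and Schulman [6].
- Indyk [13] estimated a stationary planar matching cost within a constant factor by sampling subproblems of randomly shifted grids.
- Driemel et al. [10] studied estimation of Earth Mover's Distance from range counts.
- Cell problems with a linear tilt, and their monotonicity across scales, come from homogenization theory [2, 9]. We use no theorem from that area, and our inputs are worst-case.

## 3 Algorithms and Analyses

### 3.1 Notation

Write $|\cdot|$ for the $\ell_\infty$ norm and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. Both $\|x\|$ and $\|x\|_*$ lie in $[|x|,d|x|]$. Lipschitz constants refer to $\|\cdot\|$ unless stated otherwise. We identify a vector $v$ with the function $\langle v,\cdot\rangle$ and call it a *tilt*. Let $\mathbb B=\{v:\|v\|_*\le1-\varepsilon\}$.

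We use a real RAM with the floor function and unit-cost norm evaluation. Assume $m\ge2$ and $\varepsilon\le1/(120d^2)$. Put $N=m+n+|T|+\Delta$. High probability means $1-N^{-c}$ for any desired constant $c$. Set
$$I=\lceil2(d/\varepsilon)^d\varepsilon^{-4}\rceil,\quad J=2\lceil2\varepsilon^{-4}\rceil+1,\quad L=IJ+1,\quad\delta=(2d+20)^{-L}.$$
A further constant $\theta>0$ is chosen last, sufficiently small in terms of $d$ and $\varepsilon$. The letter $C$ denotes constants that depend on $d,\varepsilon$ but **not on $\theta$**. Constants in running times may depend on $\theta$.

When analyzing a translation $t$, we keep $A$ fixed and use $B_t=B-t$. Both sets lie in $\Omega=[-2\Delta,2\Delta]^d$. Fix an optimal assignment $\pi:A\to B_t$, of cost $E=E(t)$. A point of $B_t$ is *spare* if $\pi$ does not fill its capacity. Define
$$\mu(f)=\sum_{a\in A}f(a)-\sum_{b\in B_t}\kappa(b)f(b),\qquad \nu(f)=\sum_{a\in A}\big(f(a)-f(\pi a)\big).$$
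Then $|\nu(f)|\le\operatorname{Lip}(f)E$. For $f\ge0$ we have $\mu(f)\le\nu(f)$, with equality if $f$ vanishes at the spare points.

Linear programming duality gives prices $y_b\ge0$, zero at spare points, such that $\pi a$ minimizes $\|a-b\|+y_b$. We may assume $\min_b y_b=0$. The function
$$\varphi^*(x)=\min\Big\{4d\Delta,\ \min_b(\|x-b\|+y_b)\Big\}$$
is nonnegative and 1-Lipschitz, vanishes at spare points, and satisfies $\varphi^*(a)-\varphi^*(\pi a)=\|a-\pi a\|$.

### 3.2 Preliminaries for the Approximation Algorithms

**Cells.** Let $k_1=\lfloor m^\delta\rfloor$ and $k_{j+1}=k_j^{2d+20}$, so that $k_L<m$. Let $\rho_j(x)\ge1/2$ be the $\ell_\infty$ distance from $x$ to its $(k_j+1)$-st nearest point of $A$. Put
$$r_j(x)=\theta^{L+1-j}\rho_j(x),\qquad1\le j\le L.$$
Then $r_j\le\theta r_{j+1}$, and each $r_j$ is $\theta$-Lipschitz for $|\cdot|$.

Let $\Delta'$ be the power of two in $[4\Delta,8\Delta)$. Shift the half-open dyadic cubes of side at most $\Delta'$ by one uniformly random vector in $[0,\Delta')^d$. A cube $Q$ of side $s_Q$ is *$j$-small* if $s_Q$ is at most the value of $r_j$ at its center. The *cells* of $\mathcal P_j$ are the maximal $j$-small cubes that meet $\Omega$. They do not depend on $t$.

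Let $\partial_j(x)$ be the $\ell_\infty$ distance from $x$ to the complement of its cell in $\mathcal P_j$. Call $x$ *$j$-exposed* if $\partial_j(x)\le10d\theta r_j(x)/\varepsilon$.

**Lemma 3.1 (Properties of the cells).**

1. The cells of $\mathcal P_j$ are disjoint and cover $\Omega$. For $j<L$, each lies in a cell of $\mathcal P_{j+1}$.
2. Each $Q\in\mathcal P_j$ contains at most $k_j$ points of $A$, and $r_j(x)/3\le s_Q\le2r_j(x)$ for all $x$ in its closure.
3. $\mathcal P_j$ has $\tilde{\mathcal O}(m/k_j)$ cells and can be built in time $\tilde{\mathcal O}(m)$.
4. For each $t$, with probability at least $9/10$ the shift is *good*, meaning that for all $j$:
   - **(G1)** the edges of $\pi$ with a $j$-exposed endpoint have total length at most $C\theta E$;
   - **(G2)** the sum of $r_j(a)$, over the points $a$ that $\mathcal P_j$ separates from $\pi a$, is at most $CE$.

The proof is in Appendix A.

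**Local costs.** Let $\operatorname{Lip}(f)\le1-\varepsilon$. The *reduced cost* of an edge $(a,b)$ is $\|a-b\|-f(a)+f(b)$, which is at least $\varepsilon\|a-b\|$. Let $h_Q(f)$ be the least reduced cost of assigning $A\cap Q$ to $B_t$, where any point may instead stay unassigned at a penalty of $s_Q$. Define
$$H_j(f)=\sum_{Q\in\mathcal P_j}h_Q(f),\qquad G_j(f)=\mu(f)+H_j(f).$$
Each cell has all of $B_t$ at its disposal, as each single point does in Chamfer distance. We call $G_j(f)$ the *grouped Chamfer relaxation with prices $f$*. Let $Q^+$ be the set of points within $\ell_\infty$ distance $s_Q/\varepsilon$ of $Q$.

**Lemma 3.2 (Properties of local costs).** Let $f,g$ be $(1-\varepsilon)$-Lipschitz.

1. $h_Q$ is nonnegative and concave. If $i\le j$ and $R\in\mathcal P_j$, then $\sum_{Q\in\mathcal P_i,\,Q\subseteq R}h_Q(f)\le h_R(f)$.
2. $H_j(f)\le E-\nu(f)\le2E$. In particular, $G_j(f)\le E$ when $f\ge0$.
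3. If $f-g$ is $\gamma$-Lipschitz on $Q^+$, then $h_Q(g)\le(1+\gamma/\varepsilon)h_Q(f)$.
4. For $v,v'\in\mathbb B$, we have $h_Q(v)\le2h_Q(0)$ and $|h_Q(v)-h_Q(v')|\le\frac2\varepsilon\|v-v'\|_*h_Q(0)$.

*Proof.* For (1), $h_Q$ is a minimum of affine functions, and a solution for $R$ restricts to solutions for its subcells with no larger penalties. For (2), use $\pi$ in every cell. For (3), each edge of an optimal solution for $f$ has reduced cost at most $s_Q$, so it lies in $Q^+$. Passing to $g$ adds at most $\gamma$ times its length, hence at most $\gamma/\varepsilon$ times its reduced cost. For (4), a tilt at most doubles the cost of an edge, and then (3) applies. ∎

**Smoothing.** Let $r$ be a positive function. Call $f$ *flat at scale $r$* if every $x_0$ has a tilt $v$ such that $f-v$ is $C\theta$-Lipschitz on $\{x:|x-x_0|\le4r(x_0)/\varepsilon\}$. Such a tilt satisfies $\|v\|_*\le\operatorname{Lip}(f)+C\theta$. Flatness passes to smaller scales and to convex combinations.

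If $f$ is flat at scale $r_j$, one tilt serves all of $R^+$ for each $R\in\mathcal P_j$. Suppose also that $\operatorname{Lip}(f)\le1-2\varepsilon$. By Lemma 3.2(2,3), for every $i\le j$,
$$\text{replacing $f$ by these tilts, cell by cell, changes $H_i(f)$ by at most $C\theta E$.}\tag{1}$$

Let $S_rf(x)$ be the average of $f(x+r(x)u)$ over $u\in[-1,1]^d$.

**Lemma 3.3 (Smoothing at a variable scale).** Let $r>0$ be $\theta$-Lipschitz for $|\cdot|$, and let $f$ be 1-Lipschitz. Then $\operatorname{Lip}(S_rf)\le(1+d\theta)\operatorname{Lip}(f)$, and $S_rf$ is flat at scale $\theta r$. If $f$ is flat at scale $r$, then $S_rf-f$ is $C\theta$-Lipschitz.

The proof is in Appendix B.

### 3.3 Near-Exactness of the Grouped Chamfer Relaxation

For the analysis only, define
$$\varphi=(1-6\varepsilon)\varphi^*,\qquad\psi_j=S_{r_j}\big((\varphi-4dr_j)_+\big),\qquad\mathcal C_j=\operatorname{conv}\{\psi_j,\dots,\psi_L\}.$$
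If $|y-x|\le r_j(x)$, then $r_j(y)/r_j(x)\in[1/2,2]$ and $|\varphi(y)-\varphi(x)|\le dr_j(x)$. Therefore
$$\varphi-9dr_j\le\psi_j\le(\varphi-dr_j)_+.\tag{2}$$
By (2) and Lemma 3.3, every function in $\mathcal C_j$:

- is $(1-5\varepsilon)$-Lipschitz, with values in $[0,4d\Delta]$;
- is flat at scale $r_{j-1}$, if $j\ge2$;
- vanishes within $\ell_\infty$ distance $r_j(b)/2$ of each spare point $b$.

**Theorem 3.4 (Small groups and slowly varying prices suffice).** For a good shift, there exist $i\le L-3$ and $\psi\in\mathcal C_{i+3}$ such that
$$G_i(\psi)\ge(1-28d^2\varepsilon)E.$$

*Proof sketch.* Duality gives the claim when the cells are much larger than the scale on which the prices vary. The theorem needs the opposite order of scales.

Add a small random tilt, which makes the relaxation smooth in the prices. One pigeonhole argument finds a range of levels over which merging cells gains little for an average tilt. A second finds a step within this range at which finer prices gain little for the small cells.

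The large-cell relaxation is concave, lies above the small-cell relaxation, and almost touches it at the best coarse prices. Since the lower function is smooth, the two have almost the same directional derivatives there. Hence finer prices gain little for the large cells too, and for large cells they are nearly exact. The full proof is in Appendix C. ∎

The order of scales is what permits sampling. The prices are nearly affine on each cell of $\mathcal P_{i+1}$, so all the groups inside that cell see nearly the same tilt.

### 3.4 Algorithm 1: Screening and Sampling the Local Costs

Fix a level $i\le L-3$ and a guess $W\in[1/4,8dm\Delta]$ for the cost. For $R\in\mathcal P_{i+1}$, we want to approximate
$$f_R(v)=\sum_{Q\in\mathcal P_i,\ Q\subseteq R}h_Q(v),\qquad v\in\mathbb B.$$
Uniform sampling could miss a few expensive cells. We therefore locate those first, for all translations together. Let $\mathcal U$ be a constant-size $\theta$-net of $\mathbb B$, and set
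$$k=k_i,\qquad\lambda=k^{d+6}W/m,\qquad M=5dk+1.$$
A cell is *occupied* if it contains a point of $A$.

> **Algorithm 1**
>
> 1. For each occupied $Q\in\mathcal P_i$, choose a grid of side $M\lambda$, with vertices in $\lambda\mathbb Z^d$, whose hyperplanes are more than $2\lambda$ away from $A\cap Q$. For each of its cubes $\lambda(x+[0,M)^d)$ that holds exactly $q\ge1$ points of $A\cap Q$, create a *token* $(x,q)$.
> 2. A token *passes* at $t$ if $B$ has capacity at least $q$ in $\lambda(x+\lfloor t/\lambda\rfloor+[0,M)^d)$. Split the tokens into blocks of $k^{d+2}$, the last possibly smaller. For all $t\in T$, find the blocks containing a failing token.
> 3. *Reject* $t$ if more than $W/\lambda$ blocks fail. Otherwise, *mark* each cell that has a token in a failing block, and give it weight 1.
> 4. For each $R\in\mathcal P_{i+1}$ with $n_R\ge1$ occupied subcells, draw $S=\Theta(\theta^{-2}k^{2d+16}\log N)$ of them uniformly with replacement. Discard marked draws, and give each other draw weight $n_R/S$.
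> 5. For each $u\in\mathcal U$, solve the weighted cells at tilt $u$ within a factor $1+C\theta$. Let $\ell_{R,u}(v)$ be the total weighted cost, at tilt $v$, of the solutions found inside $R$. Output these affine functions, and set $\hat f_R=\min_u\ell_{R,u}$.

**Lemma 3.5 (Guarantees of Algorithm 1).** Algorithm 1 takes time $\tilde{\mathcal O}(m+(n+|T|)m/k)$. It rejects $t$ only if $E(t)>W$. With high probability, for each unrejected $t$,
$$\sum_R\sup_{\mathbb B}|\hat f_R-f_R|\le C\theta(E+W),$$
and we obtain numbers $\omega_R$ with $0\le\ell_{R,u}\le\omega_R$ on $\mathbb B$ and $\sum_R\omega_R\le C(E+W)$.

*Proof sketch.* Each failing token forces its own edge of length more than $\lambda$. A cell whose tokens all pass costs $\mathcal O(k^{d+8}W/m)$, so Hoeffding's inequality applies to the unmarked cells. A logarithmic number of FFTs tests one block at all translations. See Appendix D. ∎

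### 3.5 Algorithm 2: Optimizing the Prices

Put $r=r_{i+1}/\theta$. This function is $\theta$-Lipschitz for $|\cdot|$ and at most $r_{i+2}$. Divide $[-1,1]^d$ into a constant number of equal cubes of side at most $\theta^2$, and let $U$ be the set of their centers. The *nodes* are the points $x+r(x)u$, where $x$ is a corner of a cell of $\mathcal P_{i+1}$ and $u\in U$.

Build a linear-size $(1+\varepsilon)$-spanner on the nodes from a well-separated pair decomposition [5]. Let $\mathcal K$ consist of the functions $y$ from the nodes to $[0,4d\Delta]$ such that
$$|y(w)-y(w')|\le(1-4\varepsilon)\|w-w'\|\quad\text{for every spanner edge }ww'.$$
For $y\in\mathcal K$, give each corner $x$ the average of $y(x+r(x)u)$ over $u\in U$. Let $\hat y\ge0$ interpolate the corner values multilinearly on each cell $R$. Let $v_R(y)$ be its gradient at the center of $R$. Both depend linearly on $y$, and Appendix E shows that $v_R(y)\in\mathbb B$. We maximize
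$$\mathcal L(y)=\mu(\hat y)+\sum_R\hat f_R(v_R(y)).$$

> **Algorithm 2**
>
> 1. Compute the coefficients of $y\mapsto\mu(\hat y)$ by range-sum queries.
> 2. For each $R$, start a copy of Hedge [11], which maintains a distribution $p_R$ on $\mathcal U$.
> 3. Repeat $\Theta(\theta^{-2}\log|\mathcal U|)$ times. Maximize $\mu(\hat y)+\sum_{R,u}p_R(u)\ell_{R,u}(v_R(y))$ over $\mathcal K$, to additive error $\theta W$. Then update each $p_R$ with the losses $\ell_{R,u}(v_R(y))$.
> 4. Return $\mathcal L$ at the average of the maximizers.

**Lemma 3.6 (Guarantees of Algorithm 2).** After $\tilde{\mathcal O}(m+n)$ preprocessing, Algorithm 2 takes time $\tilde{\mathcal O}(m^{1-\delta})$ per translation. Suppose that the shift is good and the estimates of Lemma 3.5 hold. Then, with high probability, the output is at most $E+C\theta(E+W)$. For the level $i$ of Theorem 3.4, it is also at least $(1-28d^2\varepsilon)E-C\theta(E+W)$.

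*Proof sketch.* Up to small errors, $\mathcal L(y)$ is the relaxation at the prices $S_ry$. Smoothing barely changes the function $\psi$ of Theorem 3.4. Each round is the dual of a minimum-cost flow problem with $\tilde{\mathcal O}(m/k_{i+1})$ edges. See Appendix E. ∎

### 3.6 Algorithm 3: Estimating the Distance at Many Translations

> **Algorithm 3**
>
> 1. For each power of two $W\in[1/4,8dm\Delta]$, run Algorithms 1 and 2 for all $i\le L-3$ and for $\Theta(\log N)$ independent shifts.
> 2. If any run for $W$ rejects $t$, set $Z_W(t)=\infty$. Otherwise, let $Z_W(t)$ be the median over shifts of the maximum output over $i$.
> 3. For each $t$, find the least $W$ with $Z_W(t)\le2W$. Return $0$ if $W=1/4$, and $Z_W(t)$ otherwise.

**Theorem 3.7 (Estimation at prescribed translations).** Fix $d$, $\varepsilon>0$ and an $\ell_p$ norm. There is a $\delta=\delta(d,\varepsilon)>0$ such that, for $A,B,T\subseteq\{-\Delta,\dots,\Delta\}^d$ and any capacities, $(1\pm\varepsilon)$-estimates of all $E(t)$, $t\in T$, can be computed with high probability in time $\tilde{\mathcal O}((m+n+|T|)m^{1-\delta})$.

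*Proof.* The time bound follows from Lemmas 3.1, 3.5 and 3.6, since $k_i\ge m^\delta/2$.

Let $\varepsilon'=30d^2\varepsilon\le1/4$. With high probability, a majority of the shifts are good for every pair $(t,W)$. In that case, either $Z_W=\infty$ and $E>W$, or
$$|Z_W-E|\le\varepsilon'(E+W).$$
So every guess $W\ge E$ meets the test in Step 3. Such a guess exists because $E\le3dm\Delta$.

By integrality, $E=0$ or $E\ge1$. If $E=0$, the guess $1/4$ is chosen. Conversely, choosing it forces $E\le3/4$, so $E=0$. If $E\ge1$, the chosen guess is below $2E$, and the error is at most $3\varepsilon'E$. Rescaling $\varepsilon$ finishes the proof. ∎

### 3.7 Algorithm 4: A $(1+\varepsilon)$-Approximation Under Translation

Let $K=\lceil2dm/\varepsilon\rceil$, and sample $\Theta(\log(m+n+\Delta))$ points $a\in A$. Form all translations
$$b-a+\frac WKg,\qquad b\in B,\quad g\in\mathbb Z^d,\quad|g|\le\frac{2K}m+1,$$
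where $W$ ranges over the powers of two in $[1,4dm\Delta]$. Scale the instance by $K$, so that these translations are integral. Run Algorithm 3, and return the candidate with the smallest estimate.

**Theorem 3.8 (Subquadratic approximation under translation).** Fix $d$, $\varepsilon>0$ and an $\ell_p$ norm. There is a $\delta=\delta(d,\varepsilon)>0$ such that, for $A,B\subseteq\{-\Delta,\dots,\Delta\}^d$ and any capacities, a translation $\hat t$ with $E(\hat t)\le(1+\varepsilon)\mathrm{OPT}$ and a $(1\pm\varepsilon)$-estimate of $\mathrm{OPT}$ can be computed with high probability in time $\tilde{\mathcal O}((m+n)m^{1-\delta})$.

*Proof.* There are $\tilde{\mathcal O}(n)$ candidates, which gives the time bound. Let $t^*$ and $\pi^*:A\to B$ be optimal. If $\mathrm{OPT}=0$, then $t^*$ is a candidate. Otherwise two of the integer vectors $\pi^*(a)-a$ differ, so $1\le\mathrm{OPT}\le2dm\Delta$.

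At least half of the points $a$ satisfy $\|a+t^*-\pi^*(a)\|\le2\,\mathrm{OPT}/m$. With high probability one of them is sampled. For this $a$, take $b=\pi^*(a)$ and $W\in[\mathrm{OPT},2\,\mathrm{OPT})$. Some candidate is then within distance $dW/K\le\varepsilon\,\mathrm{OPT}/m$ of $t^*$. Since $E(\cdot)$ is $m$-Lipschitz, that candidate costs at most $(1+\varepsilon)\mathrm{OPT}$. Apply Theorem 3.7 and rescale $\varepsilon$. ∎

## 4 Discussion

In fixed dimension, and for polynomially bounded integer coordinates, the conditional quadratic lower bound for exact $\operatorname{EMDuT}$ does not extend to any fixed relative error. On these inputs, Theorem 3.8 also solves the approximate decision problems of [12] with no separation assumption.

The saving $\delta$ is very small, and we make no claim of practicality. Our proof does not give an exponent independent of $\varepsilon$, which [3] also asks for. The dependence arises because the pigeonhole arguments guarantee only a narrow range of scales that can be skipped. Removing it by this method would require sampling across scales at which merging groups changes the cost substantially.

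## References

[1] P. K. Agarwal, H. Kaplan, G. Kipper, W. Mulzer, G. Rote, M. Sharir, A. Xiao. Approximate minimum-weight matching with outliers under translation. ISAAC 2018. arXiv:1810.10466.

[2] S. Armstrong, T. Kuusi, J.-C. Mourrat. *Quantitative Stochastic Homogenization and Large-Scale Regularity.* Springer, 2019.

[3] K. Bringmann, F. Staals, K. Węgrzycki, G. van Wordragen. Fine-grained complexity of Earth Mover's Distance under translation. SoCG 2024. arXiv:2403.04356.

[4] S. Cabello, P. Giannopoulos, C. Knauer, G. Rote. Matching point sets with respect to the Earth Mover's Distance. *Computational Geometry*, 2008.

[5] P. Callahan, S. R. Kosaraju. Faster algorithms for some geometric graph problems in higher dimensions. SODA 1993.

[6] D. Cardoze, L. Schulman. Pattern matching for spatial point sets. FOCS 1998.

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022. arXiv:2203.00671.

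[8] S. Cohen, L. Guibas. The Earth Mover's Distance under transformation sets. ICCV 1999.

[9] G. Dal Maso, L. Modica. Nonlinear stochastic homogenization and ergodic theory. *J. Reine Angew. Math.*, 1986.

[10] A. Driemel, M. Monemizadeh, E. Oh, F. Staals, D. P. Woodruff. Range counting oracles for geometric problems. arXiv:2504.15292.

[11] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[12] G. Halevi, D. Zhang, J. Zhang. Approximate algorithms for Chamfer distance under translation. arXiv:2605.25280.

[13] P. Indyk. A near linear time constant factor approximation for Euclidean bichromatic matching (cost). SODA 2007.

## A Proof of Lemma 3.1

**(1)** Since $r_j$ is bounded below, all sufficiently small cubes are $j$-small. Maximal dyadic cubes are disjoint, and a $j$-small cube is $(j+1)$-small.

**(2)** Let $c$ be the center of $Q$. Every point of $Q$ is at distance less than $\rho_j(c)$ from $c$, so $|A\cap Q|\le k_j$. Also $s_Q\le r_j(x)+\theta s_Q/2$.

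No cube of side $\Delta'$ meeting $\Omega$ is $j$-small, because $r_j\le7\theta\Delta$ at its center. So $Q$ has a parent, which is not $j$-small. This gives $2s_Q>r_j(x)-\theta s_Q$. The two bounds on $s_Q$ follow.

**(3)** A cell of side $s$ has more than $k_j$ points of $A$ within distance $3s\theta^{-L}$ of its center. Each point is that close to $\mathcal O(1)$ centers of cubes of side $s$, and there are $\mathcal O(\log N)$ possible sides. This bounds the number of cells. We find them by subdividing from the top, with one range count to test each cube. Range trees answer such queries in polylogarithmic time.

**(4)** By (2), the side of the cell of $x$ is one of at most three powers of two, which do not depend on the shift. A union bound over these three grids gives
$$\Pr[\partial_j(x)\le\gamma]\le18d\gamma/r_j(x).$$
So $x$ is $j$-exposed with probability at most $C\theta$. Likewise, $a$ is separated from $\pi a$ with probability at most $18d\|a-\pi a\|/r_j(a)$. Apply Markov's inequality, with factor $20L$, to each of the $2L$ sums. ∎

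## B Proof of Lemma 3.3

Each map $x\mapsto x+r(x)u$ is $(1+d\theta)$-Lipschitz. This gives the first claim.

Let $F(x,s)$ be the average of $f$ over $x+s[-1,1]^d$. It is $d$-Lipschitz in $s$, and $\nabla_xF$ is the average of $\nabla f$ over the same cube. Fix $x_0$, and put $s_0=r(x_0)$ and $v=\nabla_xF(x_0,s_0)$.

If $|x-x_0|$ and $|s-s_0|$ are at most $C\theta s_0$, the uniform distributions on the two cubes are within total variation distance $C\theta$. Hence $\|\nabla_xF(x,s)-v\|_*\le C\theta$. For $x,y$ within distance $4\theta s_0/\varepsilon$ of $x_0$, we get
$$S_rf(x)-S_rf(y)=F(x,r(x))-F(y,r(x))\pm d\theta|x-y|=\langle v,x-y\rangle\pm C\theta\|x-y\|.$$
This is flatness at scale $\theta r$.

Finally, suppose that $f$ is flat at scale $r$. Write $f=v+g$, where $g$ is $C\theta$-Lipschitz within distance $4r(x_0)/\varepsilon$ of $x_0$. The operator $S_r$ fixes linear functions, so $S_rf-f=S_rg-g$. This is $C\theta$-Lipschitz in a neighborhood of $x_0$. The constant is the same for every $x_0$, so the bound holds globally. ∎

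## C Proof of Theorem 3.4

Let $\xi$ be uniform in $\Xi=[-\varepsilon/d,\varepsilon/d]^d$, so that $\|\xi\|_*\le\varepsilon$. For $\operatorname{Lip}(f)\le1-4\varepsilon$, define
$$\Gamma_j(f)=\mu(f)+\mathbb E_\xi H_j(f+\xi).$$
This is concave in $f$ and nondecreasing in $j$. Jensen's inequality gives $\Gamma_j\le G_j$. For $f\in\mathcal C_1$ we have $\mu(f)=\nu(f)$, and so $-E\le\Gamma_j(f)\le E$.

Let $\Phi_j$ be the average of $H_j(v)$ over $v\in\mathbb B$. By Lemma 3.2, $0\le\Phi_1\le\dots\le\Phi_L\le2E$.

**Step 1: Large cells with fine prices.** We claim that, for $j<L$,
$$\Gamma_{j+1}(\psi_j)\ge(1-6\varepsilon-C\theta)E.\tag{3}$$
For $R\in\mathcal P_{j+1}$, put
$$\chi_R=\min\{\varphi-\psi_j,\ \varepsilon\operatorname{dist}_\infty(\cdot,\mathbb R^d\setminus R)\}\ge0.$$
The function $\psi_j+\chi_R$ is a minimum of two $(1-4\varepsilon)$-Lipschitz functions, so $\psi_j+\chi_R+\xi$ is 1-Lipschitz. Hence the reduced cost of $(a,b)$ under $\psi_j+\xi$ is at least $\chi_R(a)-\chi_R(b)$. The penalty $s_R$ is at least $\chi_R(a)$. Summing over $a\in A\cap R$ and using the capacities gives
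$$h_R(\psi_j+\xi)\ge\mu(\chi_R).$$

Therefore $\Gamma_{j+1}(\psi_j)\ge\mu(\varphi')$, where, on $\Omega$,
$$\varphi'=\psi_j+\sum_R\chi_R=\min\{\varphi,\ \psi_j+\varepsilon\partial_{j+1}\}.$$
This function is 1-Lipschitz and lies between $0$ and $\varphi$, so $\mu(\varphi')=\nu(\varphi')$. By (2), it equals $\varphi$ at every point that is not $(j+1)$-exposed. An edge of $\pi$ with no exposed endpoint thus contributes $1-6\varepsilon$ times its length to $\nu(\varphi')$. Any other edge contributes at least minus its length. Now (G1) gives (3).

**Step 2: Merging cells under flat prices.** Let $i<l$, and let $f$ be $(1-5\varepsilon)$-Lipschitz and flat at scale $r_l$. We claim that
$$\Gamma_l(f)-\Gamma_i(f)\le(d/\varepsilon)^d(\Phi_l-\Phi_i)+C\theta E.\tag{4}$$
For $R\in\mathcal P_l$, let $v_R$ be the tilt of $f$ on $R^+$, and put
$$D_R=h_R-\sum_{Q\in\mathcal P_i,\ Q\subseteq R}h_Q.$$
By (1), the left side of (4) is at most $\sum_R\mathbb E_\xi D_R(v_R+\xi)+C\theta E$. We have $D_R\ge0$ on $\mathbb B$, $v_R+\Xi\subseteq\mathbb B$, and $\operatorname{vol}\mathbb B/\operatorname{vol}\Xi\le(d/\varepsilon)^d$. So each expectation is at most $(d/\varepsilon)^d$ times the average of $D_R$ over $\mathbb B$. These averages sum to $\Phi_l-\Phi_i$.

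**Step 3: Smoothness for small cells.** Let $\eta=\varepsilon^3$. Suppose that $f,g$ are flat at scale $r_i$, with $\operatorname{Lip}(f)\le1-5\varepsilon$ and $\operatorname{Lip}(g)\le2$. We claim that
$$\Gamma_i(f+\eta g)+\Gamma_i(f-\eta g)\ge2\Gamma_i(f)-(18d^2\varepsilon^4+C\theta)E.\tag{5}$$
The terms in $\mu$ cancel. On each $Q\in\mathcal P_i$, use (1) to replace $f$ and $\eta g$ by tilts $v$ and $u$, where $\|u\|_*\le3\eta$. Put $D(w)=h_Q(w+u)-h_Q(w)$. The second difference for $Q$ equals
$$\mathbb E\,D(v+\xi)-\mathbb E\,D(v-u+\xi).$$
Lemma 3.2(4) gives $|D|\le2\|u\|_*h_Q(0)/\varepsilon$ at these arguments. Their two distributions are within total variation distance $d^2\|u\|_*/(2\varepsilon)$. So the second difference has absolute value at most
$$2d^2\varepsilon^{-2}\|u\|_*^2\,h_Q(0)\le18d^2\varepsilon^4h_Q(0).$$
Summing over $Q$ and using $H_i(0)\le E$ proves (5).

**Step 4: Choosing the levels.** Some $i\in\{1,1+J,\dots,1+(I-1)J\}$ satisfies $\Phi_{i+J}-\Phi_i\le2E/I$. Fix this $i$.

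The numbers $V_j=\max_{\mathcal C_j}\Gamma_i$ are nonincreasing in $j$ and lie in $[-E,E]$. So some $j\in\{i+1,i+3,\dots,i+J-2\}$ satisfies $V_j-V_{j+2}\le\varepsilon^4E$. Let $\psi\in\mathcal C_{j+2}\subseteq\mathcal C_{i+3}$ attain $V_{j+2}$, and put $g=\psi_j-\psi$.

The function $\psi$ is flat at scale $r_{j+1}$. By (4) and the choice of $I$,
$$\Gamma_{j+1}(\psi)\le\Gamma_i(\psi)+(\varepsilon^4+C\theta)E.\tag{6}$$
Since $\psi+\eta g\in\mathcal C_j$, we have $\Gamma_i(\psi+\eta g)\le\Gamma_i(\psi)+\varepsilon^4E$. Both $\psi$ and $g$ are flat at scale $r_i$, so (5) gives
$$\Gamma_{j+1}(\psi-\eta g)\ge\Gamma_i(\psi-\eta g)\ge\Gamma_i(\psi)-\big((18d^2+1)\varepsilon^4+C\theta\big)E.\tag{7}$$
Finally, $(1+\eta)\psi=(\psi-\eta g)+\eta\psi_j$. Concavity, (6) and (7) yield
$$\begin{aligned}\eta\,\Gamma_{j+1}(\psi_j)&\le(1+\eta)\Gamma_{j+1}(\psi)-\Gamma_{j+1}(\psi-\eta g)\\&\le\eta\,\Gamma_i(\psi)+\big((18d^2+3)\varepsilon^4+C\theta\big)E.\end{aligned}$$
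Divide by $\eta=\varepsilon^3$ and apply (3). For $\theta$ small enough,
$$G_i(\psi)\ge\Gamma_i(\psi)\ge\big(1-(18d^2+9)\varepsilon-C\theta\big)E\ge(1-28d^2\varepsilon)E.\qquad∎$$

## D Algorithm 1: Runtime and Correctness

**The grids exist.** Consider the $M$ diagonal offsets $\lambda(y,\dots,y)$, for integers $0\le y<M$. Each coordinate of each point of $A\cap Q$ excludes at most five of them. Since $M>5dk$, some offset remains.

**What a token certifies.** The test for a token with cube $X$ measures the capacity of $B_t$ in $X'=X+\lambda\lfloor t/\lambda\rfloor-t$. The $q$ points of the token lie in $X'$, more than $\lambda$ from its complement.

If the token fails, $\pi$ sends one of these points outside $X'$, along an edge longer than $\lambda$. Different tokens have disjoint point sets, so at most $E/\lambda$ tokens fail. This justifies rejection.

If all tokens of $Q$ pass, their cubes $X'$ are disjoint and can each absorb their own points. Hence, for all $v\in\mathbb B$,
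$$h_Q(v)\le2k\cdot dM\lambda\le Ck^{d+8}W/m.\tag{8}$$

**Testing the blocks.** Let $Y\subset\mathbb Z^{d+1}$ consist of the pairs $(x,q)$ such that $1\le q\le k$ and $B$ has capacity at least $q$ in $\lambda(x+[0,M)^d)$. We can list $Y$ in time $\tilde{\mathcal O}(nk^{d+1})$, and $|Y|\le nkM^d$. A block passes exactly when its translate by $(\lfloor t/\lambda\rfloor,0)$ lies in $Y$.

We test this as in [6]. Encode vectors as integers of size $N^{\mathcal O(1)}$ by a linear map that is injective on the relevant range. Reduce modulo a random prime in $[P,2P]$, where $P$ is a sufficiently large constant times $|Y|\log^2N$. A nonzero difference has $\mathcal O(\log N)$ prime factors, so a fixed vector outside $Y$ collides with $Y$ with probability at most $1/2$.

One cyclic correlation counts, for every translation, the tokens of the block that land on a residue of $Y$. Repeat $\mathcal O(\log N)$ times, and declare failure if any count is less than the size of the block. Passing blocks are never declared failing, and with high probability all failing blocks are found.

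There are $\mathcal O(m/k^{d+2})$ blocks. Each takes time $\tilde{\mathcal O}(nk^{d+1}+|T|+k^{d+2})$, for a total of $\tilde{\mathcal O}(m+(n+|T|)m/k)$.

**Solving one cell.** Around each $a\in A\cap Q$, cut each annulus $2^h\le|x-a|<2^{h+1}$ into $\mathcal O(1)$ boxes of side at most $\theta2^h$. Treat $\{a\}$ as one more box. By integrality, $\mathcal O(\log N)$ boxes cover $B_t$. Within a box, the reduced cost from $a$ at tilt $u$ varies by a factor of at most $1+C\theta$.

Use a range tree to list $k$ points of $B_t$ in each box, or all of them if there are fewer. If a solution sends $a$ to an unlisted point, then some listed point in the same box is unused by the other points of $A\cap Q$. We can move $a$ there. Doing so for each $a$ in turn loses a factor of at most $1+C\theta$ overall. The restricted problem has $\tilde{\mathcal O}(k^2)$ edges, so successive shortest paths solve it in time $\tilde{\mathcal O}(k^3)$.

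For each unrejected $t$, there are at most $k^{d+2}W/\lambda=m/k^4$ marked cells. There are $\tilde{\mathcal O}(Sm/k_{i+1})=\tilde{\mathcal O}(m/k^4)$ draws. Steps 3–5 therefore take time $\tilde{\mathcal O}(m/k)$ per translation.

**Accuracy.** Let $F_R(v)$ be the weighted sum of the exact values $h_Q(v)$ inside $R$. Its expectation is $f_R(v)$. By (8) and Hoeffding's inequality, with high probability
$$|F_R(u)-f_R(u)|\le\theta n_RW/m\quad\text{for all }R\text{ and }u\in\mathcal U.$$
We have $\ell_{R,u}\ge F_R$ on $\mathbb B$, and $\ell_{R,u}(u)\le(1+C\theta)F_R(u)$. Between two tilts $u,v\in\mathbb B$, each of $\ell_{R,u}$, $F_R$ and $f_R$ changes by a factor of at most $1+\|u-v\|_*/\varepsilon$. Taking $u$ to be a net point nearest to $v$ gives
$$|\hat f_R(v)-f_R(v)|\le C\theta\big(f_R(0)+n_RW/m\big).$$
We may also take
$$\omega_R=(1+2/\varepsilon)\max_u\ell_{R,u}(u)\le C\big(f_R(0)+n_RW/m\big).$$
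Sum these bounds using $\sum_Rf_R(0)\le E$ and $\sum_Rn_R\le m$. This proves Lemma 3.5. ∎

## E Algorithm 2: Runtime and Correctness

**The objective represents the relaxation.** Every $y\in\mathcal K$ is $(1-3\varepsilon)$-Lipschitz on the nodes. Take any nonnegative $(1-3\varepsilon)$-Lipschitz extension to $\mathbb R^d$, and put $\bar y=S_ry$. By Lemma 3.3, $\bar y$ is $(1-2\varepsilon)$-Lipschitz and flat at scale $\theta r=r_{i+1}$.

Fix $R\in\mathcal P_{i+1}$, and let $v$ be the tilt of $\bar y$ on $R^+$. On $R$, the function $\bar y$ is within $C\theta s_R$ of an affine function with gradient $v$. The value assigned to a corner $x$ differs from $\bar y(x)$ by at most $d\theta^2r(x)\le C\theta s_R$. Multilinear interpolation reproduces affine functions. Therefore, on $R$, the error $e=\hat y-\bar y$ satisfies
$$|e|\le C\theta s_R,\qquad\operatorname{Lip}(e|_R)\le C\theta.$$
For the same reason $\|v_R(y)-v\|_*\le C\theta$, and in particular $v_R(y)\in\mathbb B$.

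An edge of $\pi$ inside one cell contributes at most $C\theta\|a-\pi a\|$ to $|\nu(e)|$. An edge between two cells contributes at most $C\theta(r_{i+1}(a)+\|a-\pi a\|)$. By (G2), $|\nu(e)|\le C\theta E$. Together with (1) and Lemma 3.5, this gives
$$\nu(\hat y)+\sum_R\hat f_R(v_R(y))=\nu(\bar y)+H_i(\bar y)\pm C\theta(E+W).\tag{9}$$

**Upper bound.** Since $\hat y\ge0$, we have $\mu(\hat y)\le\nu(\hat y)$. By (9) and Lemma 3.2(2), every $y\in\mathcal K$ satisfies $\mathcal L(y)\le E+C\theta(E+W)$.

**Lower bound.** Take $i$ and $\psi$ from Theorem 3.4. Let $y\in\mathcal K$ be the restriction of $\psi$ to the nodes, with $\psi$ as its extension.

The nodes that determine $\hat y$ at a spare point $b$ lie within $\ell_\infty$ distance $3r(b)\le r_{i+3}(b)/2$ of $b$. The function $\psi$ vanishes there, so $\mu(\hat y)=\nu(\hat y)$.

Also, $\psi$ is flat at scale $r_{i+2}\ge r$. By Lemma 3.3, $\bar y-\psi$ is $C\theta$-Lipschitz. So (9) and Lemma 3.2(3) give
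$$\mathcal L(y)\ge\nu(\psi)+H_i(\psi)-C\theta(E+W)=G_i(\psi)-C\theta(E+W).$$

**Convergence.** For any sequence of losses in $[0,\omega_R]$, Hedge has average regret $\mathcal O(\omega_R\sqrt{\log|\mathcal U|/\tau})$ after $\tau$ rounds [11]. With our number of rounds, this is at most $\theta\omega_R$.

The affine objective of each round dominates $\mathcal L$, so the value attained in that round is at least $\max\mathcal L-\theta W$. By the regret bound and linearity, the average attained value is at most $\mathcal L(y_{\rm avg})+\theta\sum_R\omega_R$. Hence the output is within $C\theta(E+W)$ of $\max_{\mathcal K}\mathcal L$.

**Running time.** The nodes and the spanner do not depend on $t$. Each value $\rho_{i+1}(x)$ is the distance from a coordinate of $x$ to an integer, so binary search with range counting finds it.

Store the sums of the $2^d$ multilinear monomials in range trees over $A$ and over $B$, the latter weighted by capacity. Queries on $R$ and $R+t$ then give the contribution of $R$ to the coefficients of $\mu(\hat y)$ in polylogarithmic time.

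Add a ground node of value zero. Each round then maximizes an affine function subject to $\tilde{\mathcal O}(m/k_{i+1})$ difference constraints. This is the dual of a minimum-cost flow problem, with data bounded by $N^{\mathcal O(1)}$.

Round the coefficients, and round the edge bounds downward, to multiples of a sufficiently small $\zeta=N^{-\mathcal O(1)}$. This loses at most $\theta W$. Indeed, let $\operatorname{dist}'$ be the shortest-path distance for the rounded edge bounds. For $y\in\mathcal K$, the function $w\mapsto\min_{w'}(y(w')+\operatorname{dist}'(w,w'))$ meets the rounded constraints, and it differs from $y$ by at most $\zeta$ times the number of nodes.

Chen et al. [7, Theorem 1.1 and Section 1.1] compute exact minimum-cost flows, and shortest paths with negative lengths, with high probability. On a graph with $z$ edges and integer data of size $N^{\mathcal O(1)}$, both take time $\tilde{\mathcal O}(z^{1+o(1)})$. Shortest paths in the residual graph give the optimal dual solution. Optimality of the resulting pair can be checked in linear time, so $\mathcal O(\log N)$ attempts suffice.

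There are constantly many rounds, and $k_{i+1}\ge k_1^2\ge m^{2\delta}/4$. The time per translation is therefore
$$\tilde{\mathcal O}(m^{1+o(1)}/k_{i+1})=\tilde{\mathcal O}(m^{1-\delta}).$$
This proves Lemma 3.6. ∎
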